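\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EE}{{\mathbf{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\TT}{{\mathcal{T}}}
\newcommand{\br}{{\mathrm{br}}}

\begin{document}
\title{Tree Thresholds of the\\ Labelled Stochastic Block Model by Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the threshold $\tau=1$ that Heimlicher, Lelarge and Massouli\'e found for the two-community labelled stochastic block model. Their main theorem says that belief propagation on the associated tree is insensitive to noise below this threshold and sensitive above it. We prove it by deleting edges at random, so that the sensitivity becomes a conditional expectation of the generation size of an ordinary Poisson branching process with mean $\tau$. No large deviations, second moment estimate or change of measure is needed. The same thinning, together with a short induction, also gives their threshold for reconstruction of the root.
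\end{abstract}

\section{Introduction}
\label{sec:intro}

In community detection one tries to recover hidden groups of individuals from their pairwise interactions. The standard test case is the stochastic block model, where two of the $n$ individuals interact with probability $a/n$ if they belong to the same group and $b/n$ otherwise. Such a graph looks locally like a random tree, and two questions about that tree serve to predict when detection is possible. Does belief propagation amplify a small perturbation made far from the root? Do the types of distant nodes carry information about the type of the root?

With two equal groups, the first question is easy. Each edge multiplies the variance of a perturbation by $\theta^2$, where $\theta=(a-b)/(a+b)$, and each generation multiplies the number of nodes by about $\lambda=(a+b)/2$. The transition is therefore at $\lambda\theta^2=1$.

Heimlicher, Lelarge and Massouli\'e~\cite{hlm} let each interaction carry a label. The factor $\theta$ then varies from edge to edge, and the sensitivity becomes a sum of dependent random products, whose typical size need not be that of its mean. Their main theorem~\cite[Theorem~1]{hlm} places the transition at $\tau=1$, where $\tau=\lambda\EE[\theta^2]$. To prove it, they count the paths of each exponential weight through a large deviation theorem for branching random walks, and then combine the counts by Laplace's method and convex duality.

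Our contribution is a proof in which the weights are removed at the outset. As $\theta^2\le1$, we may keep each edge with probability $\theta^2$. What stays attached to the root is a Poisson branching process $(Z_d)$ with mean $\tau$, and the sensitivity at depth $d$ is exactly the mean of $Z_d$ given the labelled tree. The theorem then follows from Fatou's lemma and a zero--one law.

Section~\ref{sec:related} compares this with earlier arguments, and Section~\ref{sec:model} sets up the model and the thinning. The main theorem is proved in Section~\ref{sec:bp}. Section~\ref{sec:rec}, on which that proof does not depend, derives the reconstruction threshold~\cite[Theorem~3]{hlm} from the same thinning, and corrects its hypothesis for deterministic trees. Section~\ref{sec:conclusion} concludes. The proofs use only general facts of probability theory; all references are for credit and comparison.

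\section{Related Work}
\label{sec:related}

The sensitivity criterion comes from Decelle et al.~\cite{dkmz}. The conjecture of~\cite{hlm} that $\tau=1$ also governs detection in the graph was later established, by Lelarge, Massouli\'e and Xu~\cite{lmx} below the threshold and by Stephan and Massouli\'e~\cite{sm} above it. We deal only with the theorems on trees.

The proof of sensitivity in~\cite{hlm} rests on Biggins~\cite{big92}. The shortest alternative we know is to recognize the sensitivity, divided by $\tau^d$, as the additive martingale of a branching random walk. One must then show that its limit is not zero, either by a variance computation or by Biggins' theorem~\cite{big77}, which Lyons~\cite{ly97} proved by a change of measure. Thinning does away with this martingale and its limit. We share with that route only the linearization, the first moment bound and a zero--one step. Percolation is an old tool for sums of products on trees, and Lyons and Pemantle~\cite{lp92} use it together with large deviations; see also Falconer~\cite{fal} on such sums. We have not seen the argument of Section~\ref{sec:bp} elsewhere.

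In reconstruction, percolation with probabilities $\theta^2$ is well established, and we borrowed it from there. Evans et al.~\cite{ekps} found the threshold on general trees, and Pemantle and Peres~\cite{pp} settled the critical case. Abbe and Boix~\cite{ab} and Polyanskiy and Wu~\cite{pw} bound information from above by connection probabilities on any graph. On trees, a reverse bound with a factor $2$ results from combining the conductance estimates of~\cite{ekps} and of Lyons~\cite{ly92}. The statement of our Lemma~\ref{lem:compare} is thus not new. Its proof uses the expansion by which Borgs et al.~\cite[Section~4]{bcmr} show non-reconstruction. We add the observation that the remainder in this expansion has nonnegative mean, so that one induction gives both bounds without electrical networks. For regular trees, Gu, Roozbehani and Polyanskiy~\cite{grp} obtain both sides of the threshold recursively by comparing channels.

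Finally, the percolation threshold of a fixed tree is due to Lyons~\cite{ly90}. We reprove it by stopping a recursion at a cutset, in the spirit of~\cite{pp} and of Duminil-Copin and Tassion~\cite{dct}.

\section{Model description and thinning}
\label{sec:model}

Fix $a,b>0$ and two distributions $\mu,\nu$ on a finite set $\mathcal L$ of labels, discarding any label that both give probability zero. Put
\[
\pi(\ell)=\frac{a\mu(\ell)+b\nu(\ell)}{a+b},\qquad
\theta(\ell)=\frac{a\mu(\ell)-b\nu(\ell)}{a\mu(\ell)+b\nu(\ell)}\in[-1,1],
\]
and
\begin{equation}\label{eq:tau}
\lambda=\frac{a+b}{2},\qquad \kappa=\sum_{\ell\in\mathcal L}\pi(\ell)\theta(\ell)^2,\qquad \tau=\lambda\kappa .
\end{equation}

We write types as $\sigma_i=\pm1$. The root $r$ has a uniform type. Every node has $\mathrm{Poi}(a/2)$ children of its own type, whose edges get labels from $\mu$, and $\mathrm{Poi}(b/2)$ children of the other type, whose edges get labels from $\nu$, all independently. Equivalently, one first draws a Galton--Watson tree with $\mathrm{Poi}(\lambda)$ offspring and i.i.d.\ edge labels $L_{ij}$ of law $\pi$. Given these, $\sigma_r$ and the products $\sigma_i\sigma_j$ across edges are independent signs, with means $0$ and $\theta_{ij}:=\theta(L_{ij})$.

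Let $\TT$ be the tree with its labels but without its types, and let $\PP_0$ and $\EE_0$ denote probability and expectation given $\TT$. We write $\TT_d$ for the first $d$ generations of $\TT$, and $|v|$ for the depth of a node $v$.

\medskip\noindent{\bf Thinning.} Given $\TT$, {\em keep} each edge $(i,j)$ independently with probability $\theta_{ij}^2$. Let $Z_d$ count the nodes at depth $d$ that are joined to $r$ by kept edges. A node $v$ is so joined with $\PP_0$-probability
\[
w_v=\prod_{(i,j)\text{ on the path from }r\text{ to }v}\theta_{ij}^2 .
\]
If the labels are not revealed, edges are kept independently with probability $\kappa$. Hence, under $\PP$, the sequence $(Z_d)$ is a Galton--Watson process with $\mathrm{Poi}(\tau)$ offspring. In particular $\EE Z_d=\tau^d$, and
\begin{equation}\label{eq:gw}
Z_d\to0\ \text{ a.s. if }\tau\le1,\qquad \PP(Z_d\to\infty)>0\ \text{ if }\tau>1 .
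\end{equation}
This is the textbook extinction criterion~\cite[Chapter~I]{an}.\footnote{For completeness: from a state $k\ge1$ the process jumps to the absorbing state $0$ with probability $e^{-\tau k}$, so it visits $k$ finitely often, and thus tends to $0$ or to $\infty$. If $\tau\le1$, Fatou's lemma excludes $\infty$. If $\tau>1$, some $s\in(0,1)$ satisfies $e^{-\tau(1-s)}\le s$. Then $\EE s^{Z_{d+1}}\le\EE s^{Z_d}$, so $\PP(Z_d=0)\le \EE s^{Z_d}\le s$ for all $d$.}

Let $S$ be the event that at every depth some node has $w_v>0$. If no $\theta(\ell)$ vanishes, this is simply the event that $\TT$ is infinite. In general it is survival along edges with $\theta_{ij}\ne0$; the other edges transmit nothing.

\section{Sensitivity threshold for belief propagation}
\label{sec:bp}

Belief propagation passes likelihood ratios towards the root according to
\[
R_i=\prod_{j\text{ child of }i}g_{L_{ij}}(R_j),\qquad
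g_\ell(R)=\frac{a\mu(\ell)R+b\nu(\ell)}{b\nu(\ell)R+a\mu(\ell)} .
\]
Start the recursion at depth $d$, with the value $1$ at childless nodes of smaller depth. This defines a map $R_r=F_d(R_v,\,|v|=d)$, and $R\equiv1$ is a fixed point of the recursion.

\begin{definition}[\cite{dkmz,hlm}]
Let the $\xi_v$ be i.i.d.\ with unit variance, and bounded below so that the ratios $1+\epsilon\xi_v$ are positive for small $\epsilon>0$. The sensitivity at depth $d$ is
\[
\chi(d)=\lim_{\epsilon\downarrow0}\epsilon^{-2}\,\mathrm{Var}\bigl(F_d(1+\epsilon\xi_v,\,|v|=d)\bigm|\TT_d\bigr).
\]
The fixed point is called insensitive to noise when $\chi(d)\to0$, and sensitive when $\chi(d)\to\infty$.
\end{definition}

\begin{theorem}\label{th:bp}
If $\tau<1$, then $\chi(d)\to0$ almost surely. If $\tau>1$, then $\PP(S)>0$ and $\chi(d)\to\infty$ almost surely on $S$.
\end{theorem}

This is Theorem~1 of~\cite{hlm}, whose statement leaves the survival event implicit. The event cannot be enlarged: by (\ref{eq:key}) below, outside $S$ one has $\chi(d)=0$ for all large $d$.

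We first record a standard zero--one argument.

\begin{lemma}\label{lem:01}
Let $A$ be the event that $\PP_0(Z_d\to\infty)>0$. If $\tau>1$, then $\PP(S)>0$ and $A$ holds almost surely on $S$.
\end{lemma}

\begin{proof}
We have $A\subset S$, and $\PP(A)>0$ by (\ref{eq:gw}). If $w_v>0$ and the subtree rooted at $v$ has property $A$, then so does $\TT$, because the path to $v$ is kept with probability $w_v$ independently of the edges below $v$. Given $\TT_d$, the subtree rooted at a node of depth $d$ is distributed as $\TT$. Therefore $\PP(A\mid\TT_d)\ge\PP(A)$ on $S$, for every $d$. By L\'evy's zero--one law the left side tends almost surely to $\mathbf 1_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bp}]
Since $g_\ell(1)=1$ and $g_\ell'(1)=\theta(\ell)$, the chain rule gives $(\partial F_d/\partial R_v)^2=w_v$ at $R\equiv1$. The $\xi_v$ being independent,\footnote{The limit in $\epsilon$ passes through the variance by dominated convergence. Indeed $g_\ell(R)$ lies between $R$ and $1/R$, so $|F_d-1|\le\prod_{|v|=d}\max(R_v,1/R_v)-1$. For small $\epsilon$ this is at most $\epsilon\prod_{|v|=d}(1+2|\xi_v|)$, and the last product is square integrable given $\TT_d$.}
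\begin{equation}\label{eq:key}
\chi(d)=\sum_{|v|=d}w_v=\EE_0Z_d .
\end{equation}
If $\tau<1$, then $\EE\sum_d\chi(d)=\sum_d\tau^d<\infty$, so $\chi(d)\to0$ almost surely. If $\tau>1$, Fatou's lemma gives
\[
\liminf_{d\to\infty}\chi(d)\ \ge\ \EE_0\Bigl[\liminf_{d\to\infty}Z_d\Bigr].
\]
The right side is infinite on $A$, hence almost surely on $S$ by Lemma~\ref{lem:01}.
\end{proof}

For $\tau>1$, the large deviation analysis in~\cite{hlm} also yields the exponential rate of $\chi(d)$, and so does thinning. Given $1<s<\tau$, keep edges with probability $\theta_{ij}^2/s$. The offspring mean becomes $\tau/s>1$ and $S$ is unchanged, so the same proof shows that $s^{-d}\chi(d)\to\infty$ almost surely on $S$. Given $s>\tau$, we have $\EE\sum_ds^{-d}\chi(d)<\infty$. Hence $\chi(d)^{1/d}\to\tau$ almost surely on $S$.

\section{Reconstruction threshold on labelled trees}
\label{sec:rec}

Suppose now that we see $\TT$ and the types at depth $d$, and must guess $\sigma_r$. The best guess is the sign of $M_d=\EE_0[\sigma_r\mid\sigma_v,\,|v|=d]$. It is correct with $\PP_0$-probability $(1+\Delta(\TT,d))/2$, where
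\[
\Delta(\TT,d)=\EE_0|M_d| .
\]

As in~\cite{hlm}, we also allow the underlying tree to be a fixed infinite, locally finite tree, with labels, types and thinning generated as before. A {\em cutset} is a finite set of nodes that meets every infinite path from the root. The {\em branching number}~\cite{ly90} is defined by
\[
\frac1{\br}=\inf\{\gamma>0:\ c(\gamma)>0\},\qquad c(\gamma)=\inf_{\text{cutsets }\Pi}\ \sum_{v\in\Pi}\gamma^{|v|}.
\]

\begin{theorem}\label{th:rec}
\begin{enumerate}
\item On the Galton--Watson tree, $\Delta(\TT,d)\to0$ almost surely if $\tau\le1$, and $\inf_d\Delta(\TT,d)>0$ almost surely on $S$ if $\tau>1$.
\item On a fixed tree, $\Delta(\TT,d)\to0$ almost surely if $\kappa<1/\br$. If $\kappa>1/\br$, then $\inf_d\Delta(\TT,d)>0$ with positive probability, and almost surely when no $\theta(\ell)$ vanishes.
\end{enumerate}
\end{theorem}

The last proviso is needed, since otherwise all edges at the root may have $\theta_{ij}=0$. Theorem~3 of~\cite{hlm} is stated with the growth rate $\limsup_d\#\{v:|v|=d\}^{1/d}$ in place of $\br$. Levels are cutsets, so $\br$ is at most the growth rate, and the negative half of that statement follows from ours. Its positive half does require $\br$, as an example at the end of this section shows.

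Both parts rest on a comparison with thinning that holds for any fixed labels.

\begin{lemma}\label{lem:compare}
In a finite labelled tree, let $B$ be a set of nodes. Put $M=\EE_0[\sigma_r\mid\sigma_v,\,v\in B]$ and $x=\EE_0M^2$, and let $q$ be the $\PP_0$-probability that kept edges join $r$ to $B$. Then $x\le q\le2x$.
\end{lemma}

\begin{proof}
We use induction on the number of edges. If $r\in B$, then $x=q=1$, so assume $r\notin B$. If $r$ has no child, then $x=q=0$. If it has a single child $j$, then $\sigma_r\sigma_j$ is independent of the types in the subtree of $j$, so $M=\theta_{rj}\EE_0[\sigma_j\mid\sigma_v,\,v\in B]$. Thus $x$ and $q$ both equal $\theta_{rj}^2$ times their values for that subtree.

Otherwise, split the tree into two trees with fewer edges that share only the root, and let $M_k,x_k,q_k$ ($k=1,2$) be their quantities. By symmetry $M_k$ is an odd function of the types observed in the $k$th tree, so $\sigma_rM_k$ depends only on the products $\sigma_i\sigma_j$ across the edges of that tree. Hence $\sigma_rM_1$ and $\sigma_rM_2$ are independent. The mean and the second moment of $\sigma_rM_k$ both equal $x_k$.

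By Bayes' rule the posterior probability of $\sigma_r=\pm1$ is proportional to $(1\pm M_1)(1\pm M_2)$, so $(1+M_1M_2)M=M_1+M_2$. Multiplying by $\sigma_r(1-M_1M_2)$ gives the expansion of~\cite{bcmr}:
\[
\sigma_rM=\sigma_rM_1+\sigma_rM_2-M_1^2(\sigma_rM_2)-(\sigma_rM_1)M_2^2+\sigma_rMM_1^2M_2^2 .
\]
Take expectations, replacing $\sigma_r$ by its conditional mean $M$ on the left and in the last term:
\[
x=x_1+x_2-2x_1x_2+\EE_0\bigl[M^2M_1^2M_2^2\bigr].
\]
The last term lies between $0$ and $\EE_0[M_1^2M_2^2]=x_1x_2$. With $f(s,t)=s+t-st$, this reads
\[
\tfrac12f(2x_1,2x_2)\le x\le f(x_1,x_2).
\]
Now $q=f(q_1,q_2)$, and $f$ is nondecreasing in each variable on $[0,1]^2$. The induction hypothesis therefore gives $x\le q$, and also $q\le2x$ when $x_1,x_2\le1/2$. If instead some $x_k>1/2$, then $2x\ge2x_k>1\ge q$, because $x\ge x_k$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
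The probabilities $p_d=\PP_0(Z_d>0)$ decrease to the $\PP_0$-probability $p$ that an infinite kept path starts at $r$. As $|M_d|\le1$, we have $\EE_0M_d^2\le\Delta(\TT,d)\le(\EE_0M_d^2)^{1/2}$. Lemma~\ref{lem:compare}, applied to $\TT_d$, gives
\begin{equation}\label{eq:sandwich}
p_d/2\le\Delta(\TT,d)\le\sqrt{p_d}.
\end{equation}
So $\Delta(\TT,d)\to0$ if $p=0$, and $\inf_d\Delta(\TT,d)>0$ if $p>0$. Part~1 now follows from (\ref{eq:gw}) and Lemma~\ref{lem:01}.

For part~2, recall that under $\PP$ edges are kept independently with probability $\kappa$. An infinite kept path from $r$ meets every cutset, so $\EE p\le c(\kappa)$. This is zero when $\kappa<1/\br$.

When $\kappa>1/\br$, choose $\delta\in(0,1)$ with $\gamma:=(1-\delta)\kappa>1/\br$. Fix $d$. For $|i|\le d$, let $u_i$ be the $\PP$-probability that kept edges in the subtree of $i$ join $i$ to depth $d$. For $|i|<d$, with $j$ ranging over the children of $i$ and $s=\kappa\sum_ju_j$,
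\[
1-u_i=\prod_j(1-\kappa u_j)\le e^{-s}\le\frac1{1+s}.
\]
Thus $u_i\ge(1-u_i)s$, and so $u_i\ge\gamma\sum_ju_j$ whenever $u_i<\delta$. Apply this inequality repeatedly from the root, stopping on each path at the first node $v$ with $u_v\ge\delta$. Since $u_v=1$ at depth $d$, the stopping nodes form a cutset $\Pi$, and
\[
\EE p_d=u_r\ge\sum_{v\in\Pi}\gamma^{|v|}u_v\ge\delta\,c(\gamma)>0 .
\]
The last bound does not depend on $d$, so $\PP(p>0)>0$.

Finally, suppose that no $\theta(\ell)$ vanishes. For each $n$, we then have $p>0$ exactly when some node at depth $n$ starts, with positive $\PP_0$-probability, an infinite kept path in its own subtree. So $\{p>0\}$ is a tail event of the labels, and Kolmogorov's zero--one law gives it probability one.
\end{proof}

To see that the growth rate cannot replace $\br$, take an infinite path $r=v_0,v_1,\dots$ and attach at each $v_n$ a complete $4$-ary tree of height $n$, rooted at $v_n$. There are $\sum_{0\le k\le d/2}4^k$ nodes at depth $d$, so the growth rate is $2$. Choose $a=3.8$, $b=0.2$ and $\mu=\nu$, so that $\lambda=2$, $\theta\equiv0.9$ and $\tau=1.62$. Every path from $r$ to depth $d$ passes through $v_{\lceil d/2\rceil}$. Hence $p_d\le0.81^{d/2}$, and $\Delta(\TT,d)\to0$ by (\ref{eq:sandwich}).

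\section{Concluding remarks}
\label{sec:conclusion}

We have obtained both tree thresholds of~\cite{hlm} from a single Poisson branching process with mean $\tau$. Given the labelled tree, the sensitivity of belief propagation is the expected size of its $d$th generation. The mean square of the root's posterior bias is, within a factor $2$, the probability that this generation is nonempty. This explains why the two transitions occur at the same point. The argument relies on each edge acting through one number $\theta\in[-1,1]$, and we do not know an analogue for general block models, where edges act through matrices.

\end{document}
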